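# Convex Scores for Learning Stable Digraphs from Linear Causal Models with I.I.D. Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that causal digraphs can be learned by minimizing a convex function of the edge weights, with no acyclicity constraint, stability constraint or log-determinant. We consider linear structural equation models and stable structural vector autoregressions without instantaneous self-loops or latent confounders, whose shocks are i.i.d. with mean zero and finite variance. Our main score is a norm of the residuals that measures the worst node and the worst pair of nodes. Suppose that a shock is nonzero with probability $p$ and that the absolute instantaneous adjacency matrix has spectral radius below $1-p$. Then the true digraph is the unique population minimizer whenever the pair term has a small enough positive weight, and this threshold is sharp for the score. For sub-Gaussian shocks, fixed lag order and bounded gain parameters, a penalized version estimates all weights to within $O(\sqrt{\log d/T})$ from one trajectory of length $T$ on $d$ nodes. The same score identifies every acyclic model, even under Gaussian shocks. For Laplace shocks, related scores based on high moments identify every absolutely stable digraph. Every known non-Gaussian shock law admits a convex score that is exact below a positive radius independent of $d$. With unknown unequal shock scales, no convex functional of the residual law identifies all acyclic models.

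## 1 INTRODUCTION

Continuous causal discovery replaces the search over graphs by an optimization over weighted adjacency matrices. Zheng et al. [2018] started this line of work with a smooth characterization of directed acyclic graphs (DAGs), and later methods refined the score and the constraint [Ng et al., 2020, Bello et al., 2022]. Misiakos and Püschel [2026] extended it to feedback. Their method, StableSpIn, assumes i.i.d. sparse shocks and maximizes a Laplace likelihood under *absolute stability*: the entrywise absolute adjacency matrix must have spectral radius below one.

All of these programs are nonconvex. Their statistical guarantees describe a global optimizer, which the algorithms are not known to reach. Positive results exist for DAGs on two nodes [Deng et al., 2023] and for DAGs with nonnegative weights [Rey et al., 2026]. Nonconvexity may even seem unavoidable. Every matrix with zero diagonal is the average of two DAGs, so the convex hull of either constraint set imposes nothing.

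In this work we show that the constraint can be dropped if the score is changed. Existing scores add the losses of the nodes, and we take the *largest* loss over nodes and pairs of nodes. Since the shocks are identically distributed, these losses tie at the true model, which gives the maximum a corner. A wrong model can shrink the residual of a node only by mixing in the shocks of its children. The pair losses allow this only if the children lose part of their own shocks too. A bound on the absolute spectral radius makes this exchange impossible to sustain. Stability thus serves as a condition under which an unconstrained convex problem is exact.

For linear models with i.i.d. shocks, we prove the following.

- **Sparse shocks.** An explicit norm of the residuals is uniquely minimized by the true digraph below a sharp spectral threshold, which tends to $1-p$ as the weight of the pair term tends to zero. The score grows linearly away from its minimizer. It also identifies all DAGs, for any shock law.
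- **Other shocks.** For Laplace shocks, we characterize absolute stability by the exactness of a family of convex scores. For bounded symmetric shocks, another family covers all digraphs with contractive cycles. For a known shock law, convex identification up to a positive radius is possible if and only if the law is non-Gaussian.
- **Finite samples.** For sparse sub-Gaussian shocks below the threshold, with fixed lag order and bounded gains, one convex program attains entrywise error $O(\sqrt{\log d/T})$. Cycles may be arbitrarily many and may overlap.
- **Shock scales.** If the scales are unknown and may differ, no convex functional of the residual law identifies all DAGs on two nodes.

## 2 BACKGROUND: MODELS AND RESIDUALS

Observations are row vectors of length $d\ge2$, and $B_{ij}$ is the weight of the edge $i\to j$. We write $\rho$ for the spectral radius, $|B|$ for the entrywise absolute value and $\|B\|_{\max}$ for the largest absolute entry. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. We set $\operatorname{sgn}0=0$.

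### 2.1 LINEAR STRUCTURAL CAUSAL MODELS

**SVAR and SEM** The data follow the structural vector autoregression (SVAR)

$$x_t=x_tB_0^*+x_{t-1}B_1^*+\dots+x_{t-k}B_k^*+s_t. \tag{1}$$

The blocks $B_0^*,\dots,B_k^*$ are stacked into the window graph $W^*\in\mathbb R^{d(k+1)\times d}$. For $k=0$, this is a linear structural equation model (SEM) with independent samples. We make the following assumptions throughout.

- The matrix $B_0^*=(b_{ij})$ has zero diagonal, and $I-B_0^*$ is invertible.
- The SVAR is stable and stationary, so $x_t=\sum_{h\ge0}s_{t-h}\Psi_h$ with geometrically decaying $\Psi_h$.
- The shocks $s_{t,j}$ are i.i.d. over $t$ and $j$, with mean zero and finite nonzero variance.

**Sparse input** Let $\mu_q=\|s_{t,j}\|_q$ and $p=\mathbb P(s_{t,j}\ne0)$. We call the shocks *sparse* if $p<1$, as in the Bernoulli model of Misiakos et al. [2023]. Laplace shocks have $p=1$ and are treated separately.

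### 2.2 STABILITY OF DIGRAPHS

**Absolute stability** A matrix $B$ is absolutely stable if $\rho(|B|)<1$. For quantitative statements, we call $B$ *$(r,\kappa)$-stable* if

$$|B|v\le rv\quad\text{for some }v\in[1,\kappa]^d. \tag{2}$$

For every $r>\rho(|B|)$, this holds with some finite $\kappa$: take $v=\sum_{n\ge0}(|B|/r)^n\mathbf 1$.

**Contractive cycles** Let $\nu(B)$ be the largest geometric mean of the absolute weights along a directed cycle, with $\nu(B)=0$ for a DAG. The cycles are contractive if $\nu(B)<1$. This condition is weaker than absolute stability, and it gives identifiability under non-Gaussian shocks [Misiakos and Püschel, 2026].

**Gains** Our error bounds also involve

$$L=1+\max_j\max\Big\{\sum_{\ell,i}|(B^*_\ell)_{ij}|,\ \sum_{\ell,i}|(B^*_\ell)_{ji}|\Big\},\qquad \Gamma=1+\max_j\sum_{h,i}|(\Psi_h)_{ij}|.$$

The first bounds the total weight entering or leaving a node. The second bounds the response of a variable to bounded shocks.

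### 2.3 RESIDUALS OF A CANDIDATE MODEL

Let $\mathcal W$ be the *linear space* of all window graphs $W$ whose block $B_0$ has zero diagonal. For $W\in\mathcal W$, put $M_0=I-B_0$ and $M_\ell=-B_\ell$ for $\ell\geq1$. The residual

$$y_t=\sum_{\ell=0}^kx_{t-\ell}M_\ell=\sum_{h\ge0}s_{t-h}Z_h$$

is affine in $W$. We abbreviate $Z=Z_0$, so that $Z_{ij}$ is the coefficient of the current shock $i$ in residual $j$.

**Lemma 2.1.** *The power series $M(z)=\sum_\ell M_\ell z^\ell$ and $Z(z)=\sum_hZ_hz^h$ satisfy $M(z)=M^*(z)Z(z)$. In particular, $y_t=s_t$ almost surely if and only if $W=W^*$, and*

$$Z_{jj}=1+\sum_{i\ne j}b_{ji}Z_{ij}\qquad\text{for all }j. \tag{3}$$

*Proof.* Equation (1) gives $\Psi(z)M^*(z)=I$, and $Z(z)=\Psi(z)M(z)$ by definition. This proves the identity. The shocks are uncorrelated, so $y_t=s_t$ is equivalent to $Z(z)=I$. Equation (3) is the diagonal of $M_0=M_0^*Z$. ∎

**Example 2.2.** Let $k=0$ and let the true digraph be $1\to2$ with weight $b$. For a candidate $B$,

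$$Z=\begin{pmatrix}1-bB_{21}&b-B_{12}\\-B_{21}&1\end{pmatrix}. \tag{4}$$

Unconstrained least squares minimizes the Frobenius norm of $Z$ and creates the false edge $B_{21}=b/(1+b^2)$. The spectral norm of $Z$ is at least $Z_{22}=1$, with equality only if $B_{12}=b$ and $B_{21}=0$. So minimizing the largest eigenvalue of the residual covariance orients the edge.

## 3 METHODOLOGY

We first introduce the scores and show that they identify $W^*$. We then turn to estimation and computation. Complete proofs are in Appendix A.

**A convex score** Let $\mathcal U$ be the set of Euclidean unit vectors in $\mathbb R^d$ with at most two nonzero entries. For $\gamma>0$, define

$$F(W)=\max_j\|y_{t,j}\|_1+\gamma\max_{u\in\mathcal U}\|y_tu\|_2. \tag{5}$$

This is a norm of an affine function of $W$, so it is convex on $\mathcal W$. Its definition uses no knowledge of the shock law. For the analysis, put

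$$\eta=1-p,\qquad\theta=\frac{\gamma\mu_2}{\mu_1+\gamma\mu_2},\qquad r_\gamma=(1-\theta)\eta.$$

Note that $r_\gamma\to1-p$ as $\gamma\to0$.

**Theorem 3.1.** *If $\rho(|B_0^*|)<r_\gamma$, then $W^*$ is the unique minimizer of $F$ on $\mathcal W$. More precisely, if $B_0^*$ is $(r,\kappa)$-stable with $0<r<r_\gamma$, then every $W\in\mathcal W$ satisfies*

$$\|W-W^*\|_{\max}\le C_0\,\kappa^\alpha L\ \frac{F(W)-F(W^*)}{F(W^*)}, \tag{6}$$

*where*

$$\alpha=\max\Big\{2,\frac{\log81}{\log(\eta/r)}\Big\},\qquad C_0^{-1}=\eta\Big(1-\sqrt{r/\eta}\Big)\min\{\theta,\,r_\gamma-r\}.$$

*Proof sketch.* Suppose $F(W)\le F(W^*)$, and let $\delta_j=1-Z_{jj}$ be the part of its own shock that residual $j$ has lost. Sparsity and the node term give $\eta|Z_{ij}|\le\delta_j$. The pair term gives $|Z_{ij}+Z_{ji}|\le2\sqrt{\delta_i\delta_j}$. Inserting both into (3) shows that the vector $\delta^{1/\alpha}$ is dominated by its image under a nonnegative matrix of spectral radius below one. Hence it vanishes. Appendix A.1 proves the quantitative form. ∎

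Individual weights may be arbitrarily large, and the constants $C_0$ and $\alpha$ do not depend on $d$.

**DAGs and contractive cycles** A second argument replaces the spectral radius by the cycle mean. Let $F_\infty$ be the score (5) with $\|y_{t,j}\|_\infty$ in place of $\|y_{t,j}\|_1$.

**Theorem 3.2.** *The window graph $W^*$ is the unique minimizer on $\mathcal W$*

*(a) of $F$, for every $\gamma>0$ and every shock law, if $B_0^*$ is a DAG;*

*(b) of $F$, if every node has at most $D\geq1$ children in $B_0^*$ and $\nu(B_0^*)<(1-\theta)(1-p)^D$;*

*(c) of $F_\infty$, if the shocks are bounded and symmetric and $\nu(B_0^*)<\mu_\infty/(\mu_\infty+\gamma\mu_2)$.*

*Proof sketch.* Every set of nodes contains one whose edges into the set have absolute weight at most $\nu(B_0^*)$. The residual of that node must equal its shock. The pair term then removes this shock from all other residuals, and we continue by induction. See Appendix A.2. ∎

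Part (a) includes Gaussian shocks. For small enough $\gamma$, part (c) covers any digraph with contractive cycles under the Bernoulli–uniform shocks used in the StableSpIn experiments.

**Laplace shocks** The theory of StableSpIn assumes Laplace shocks, which have no atom at zero. Their tails can take over the role of the atom. For $0<\tau<1$ and an even integer $q\geq2$, define the convex score

$$G_{\tau,q}(W)=\max_{i\ne j}\max_\pm\|y_{t,i}\pm\tau y_{t,j}\|_q. \tag{7}$$

**Theorem 3.3.** *Let the shocks be Laplace with an unknown common scale.*

*(a) If $B_0^*$ is $(r,\kappa)$-stable with $r<\tau$ and $q>4\kappa/((1-\tau)(\tau-r))$, then $W^*$ is the unique minimizer of $G_{\tau,q}$.*

*(b) If $\rho(|B_0^*|)>\tau$, then for all large even $q$, $W^*$ is not the unique minimizer of $G_{\tau,q}$.*

*Consequently, $B_0^*$ is absolutely stable if and only if there is $\tau\in(0,1)$ such that $W^*$ uniquely minimizes $G_{\tau,q}$ for all large even $q$.*

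The proof is in Appendix A.3.

**General non-Gaussian shocks** Suppose now that the shock law is known and normalized to $\mu_2=1$. For a convex function $\phi$ of at most quadratic growth, define

$$H_\phi(W)=\max_{i\ne j}\ \sup_{|\tau|\le1}\ \max_{\chi\in\{x^2,\,\phi\}}\Big[\mathbb E\chi(y_{t,i}+\tau y_{t,j})-\mathbb E\chi(s_{t,1}+\tau s_{t,2})\Big]. \tag{8}$$

This is a supremum of convex functions of $W$.

**Theorem 3.4.** *For every non-Gaussian shock law with mean zero and variance one, there are such a function $\phi$ and a radius $r_0>0$, depending only on the law, with the following property. For all $d$ and $k$, if $\rho(|B_0^*|)<r_0$, then $W^*$ is the unique minimizer of $H_\phi$.*

The proof, in Appendix A.4, chooses a function that violates the identity by which Stein [1972] characterizes the Gaussian law.

**Estimator consistency** Given $x_{1-k},\dots,x_T$, we form sample scores by replacing the law of $y_t$ with the empirical law of $y_1,\dots,y_T$. They remain convex.

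**Corollary 3.5.** *Fix the model. Whenever one of the theorems above makes $W^*$ the unique minimizer of a score, the minimizers of the sample score converge to $W^*$ almost surely as $T\to\infty$.*

**High-dimensional estimation** To allow $d\gg T$, we add a convex penalty to the sample score $\widehat F$ of (5):

$$\min_{W\in\mathcal W}\ \max_j\frac1T\sum_{t=1}^T|y_{t,j}|+\gamma\max_{u\in\mathcal U}\Big(\frac1T\sum_{t=1}^T(y_tu)^2\Big)^{1/2}+\lambda\max_j\sum_{\ell,i}|(B_\ell)_{ij}|. \tag{9}$$

**Theorem 3.6.** *Let the shocks have variance one and sub-Gaussian norm at most $K$. Let $0<\gamma\le1$, and let $B_0^*$ be $(r,\kappa)$-stable with $0<r<r_\gamma$. There is an absolute constant $C$ such that, if $0<\xi<1$ and*

$$CK^2\Gamma\sqrt{\frac{\log(d(k+1)/\xi)}T}\le\lambda\le1,$$

*then with probability at least $1-\xi$, every $\widehat W\in\mathcal W$ whose objective in (9) is within $\lambda$ of the minimum satisfies*

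$$\|\widehat W-W^*\|_{\max}\le\frac{6C_0\,\kappa^\alpha L^2}{\mu_1+\gamma}\,\lambda.$$

*Proof sketch.* The proof of (6) uses only the correlations of the residuals with polynomially many explicit functions of the shocks. The penalty absorbs the sampling error in these correlations. See Appendix A.5. ∎

Thus, when the other parameters are fixed and all nonzero weights have magnitude at least $w_{\min}\le1$, thresholding $\widehat W$ recovers every instantaneous and lagged edge from $T=O(w_{\min}^{-2}\log d)$ time steps.

**Implementation and time complexity** The pair term in (9) comes from the largest eigenvalue among the $2\times2$ principal blocks of the residual Gram matrix. The objective and a subgradient therefore cost $O(Td^2(k+1))$ operations, with no determinant or matrix exponential. The objective is convex and Lipschitz, and the penalty confines its minimizers to an explicit bounded set. The subgradient method therefore reaches the accuracy required in Theorem 3.6 in a number of steps polynomial in $d$, $k$, $1/\lambda$ and the magnitude of the data.

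## 4 RELATED WORK

**Continuous causal discovery** We take the model and the notion of absolute stability from Misiakos and Püschel [2026], who prove consistency of the global likelihood maximizer. Chaudhuri et al. [2026] study the global minimizer of a Laplace score for DAGs under Gaussian scale mixtures. The closest results on optimization are those of Deng et al. [2023], who prove convergence of a homotopy for two nodes with equal variances, and Rey et al. [2026], who obtain a benign population landscape for nonnegative DAGs. Both objectives are nonconvex. We know of no earlier convex score that is exact for all DAGs with i.i.d. shocks.

**Equal variances** Equal variances identify Gaussian DAGs [Peters and Bühlmann, 2014] and make least squares exact *over DAGs* [Loh and Bühlmann, 2014]. Ghoshal and Honorio [2018] and Chen et al. [2019] give polynomial-time algorithms that remove sinks or sources one at a time. The induction in Theorem 3.2 adapts their idea, but it occurs only in our proof. With feedback, equal variances alone no longer give identifiability [Seyedi HasanAbadi et al., 2026].

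**Cyclic non-Gaussian models** Lacerda et al. [2008] recover cyclic models by independent component analysis, for which Auddy and Yuan [2023] give polynomial-time guarantees at about $d^2$ samples. Drton et al. [2025] treat disjoint cycles. Oh et al. [2026] study the sample complexity of recovering the strongly connected components and the edges between them. These methods allow unequal shock scales. Theorem 3.6 makes stronger assumptions on the shocks and recovers the edges inside the components as well, with no dependence on component size.

**Convex blind inverse problems** Spielman et al. [2012] recover a sparse source by $\ell_1$ minimization under one linear constraint, provided the constraint is dominated by that source. Convex blind deconvolution uses a similar anchoring, with a peak norm [Vembu et al., 1994] or an $\ell_1$ norm [Sun and Donoho, 2021]. Our node terms use this mechanism, with the zero diagonal as the anchor. Dominance fails for large edge weights, and the pair term is what removes that restriction. The passage from entrywise deviations to entrywise error through an $\ell_1$ bound follows Cai et al. [2011].

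## 5 SHARPNESS

Two nodes suffice to show what cannot be improved. Let $d=2$, $k=0$ and $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, so that $\rho(|bJ|)=b$ for $b>0$.

**Proposition 5.1.**

*(a) If $B^*=bJ$ with $b>r_\gamma$, then $B^*$ does not minimize $F$.*

*(b) For symmetric shocks, $B^*=J$ and $B^*=-J$ generate the same law.*

*(c) For Gaussian shocks, $B^*=bJ$ and $B^*=-bJ$ generate the same law for every $b>0$.*

*Proof.* (a) The matrix $Z=(1-b\epsilon)I+\epsilon J$ satisfies (3), so it comes from a candidate in $\mathcal W$. By dominated convergence, both $\|y_{t,j}\|_1$ have right derivative $\mu_1(\eta-b)$ at $\epsilon=0$. The pair maximum equals $\mu_2\sqrt{(1-b\epsilon)^2+\epsilon^2}$. Hence $F$ has right derivative $(\mu_1+\gamma\mu_2)(r_\gamma-b)<0$.

(b) We have $(I+J)^{-1}=-J(I-J)^{-1}$, and $-s_tJ$ has the law of $s_t$.

(c) Both laws are centered Gaussian with covariance $\mu_2^2I/(1+b^2)$. ∎

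So the threshold of Theorem 3.1 is exact for $F$. No method covers all digraphs of radius one under Laplace shocks, and Theorem 3.4 has no Gaussian analogue. We next show that some assumption on the shock scales is needed.

**Proposition 5.2.** *Let $s=(s_1,s_2)$ have i.i.d. symmetric entries. Let $\Phi$ be a real-valued convex functional on the linear images of $s$ that depends only on the law of its argument. Then there are a positive diagonal matrix $S$ and a DAG $B^*$ such that, for $x=sS(I-B^*)^{-1}$, the matrix $B^*$ is not the unique minimizer of $\Phi(x(I-B))$ on $\mathcal W$.*

*Proof.* Suppose otherwise. The function $h(A)=\Phi(sA)$ is convex and finite on $\mathbb R^{2\times2}$, hence continuous. Fix $c>0$, and take $B_{12}=b$ and $B_{21}=(1-c)/b$ in (4). Letting $b\to\infty$ gives $h(S\operatorname{diag}(c,1))\ge h(S)$. The reversed edge gives $h(S\operatorname{diag}(1,c))\ge h(S)$. Since $S$ and $c$ are arbitrary, $h$ equals a constant $h_0$ on the positive diagonal matrices.

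Moreover, $h(PA)=h(A)$ for every signed permutation $P$. By continuity, $h=h_0$ on all diagonal and all antidiagonal matrices. Every matrix is the midpoint of two such matrices, so $h\le h_0$ everywhere. Every candidate then scores at least as well as $B^*$, a contradiction. ∎

## 6 LIMITATIONS

Our results require linear mechanisms, no latent confounders and identically distributed shocks. Proposition 5.2 shows that arbitrary unknown scales cannot be allowed within our class of scores. The finite-sample rate is proved only for sparse shocks, and in the other cases we prove consistency without a rate. The factor $\kappa^\alpha$ can be large, particularly as $r$ approaches $1-p$. The Laplace scores may need high moments, which are hard to estimate. The score (8) needs the shock law, and its radius $r_0$ may be small. Finally, we report no experiments and make no claim about practical performance relative to StableSpIn.

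## 7 CONCLUSION

In linear models with i.i.d. shocks, scoring the worst nodes and pairs yields exact convex formulations of causal discovery. They cover all DAGs, digraphs with absolute spectral radius below $1-p$ under sparse shocks, and all absolutely stable digraphs under Laplace shocks. In these cases the structural condition has to hold for the true model, but it never has to be enforced during optimization.

## A THEORETICAL ANALYSIS

We repeatedly use that a function of some shocks is uncorrelated with every other shock, by independence and mean zero.

### A.1 SPARSE SHOCKS

For $W\in\mathcal W$, define

$$m_j=\max\{|(Z_h)_{ij}|:0\le h\le k,\ (h,i)\ne(0,j)\},$$

$$f_1=\max_j(Z_{jj}+\eta m_j),\qquad f_2=\max_{u\in\mathcal U}u^\top Zu,\qquad\underline F(W)=\mu_1f_1+\gamma\mu_2f_2.$$

Let $F^*=\mu_1+\gamma\mu_2$. Then $F(W^*)=\underline F(W^*)=F^*$.

**Lemma A.1.** *We have $F\ge\underline F$ on $\mathcal W$.*

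*Proof.* For $(h,i)\ne(0,j)$, consider

$$\psi_t=\operatorname{sgn}(s_{t,j})\pm\mathbf 1\{s_{t,j}=0\}\operatorname{sgn}(s_{t-h,i}). \tag{10}$$

Then $|\psi_t|\le1$, $\mathbb E[\psi_ts_{t,j}]=\mu_1$ and $\mathbb E[\psi_ts_{t-h,i}]=\pm\eta\mu_1$. Hence

$$\|y_{t,j}\|_1\ge\mathbb E[\psi_ty_{t,j}]=\mu_1\big(Z_{jj}\pm\eta(Z_h)_{ij}\big).$$

For $u\in\mathcal U$, the Cauchy–Schwarz inequality gives $\mu_2\|y_tu\|_2\ge\mathbb E[(s_tu)(y_tu)]=\mu_2^2\,u^\top Zu$. Taking maxima proves the claim. ∎

**Lemma A.2.** *Let $B_0^*$ be $(r,\kappa)$-stable with $0<r<r_\gamma$. For $W\in\mathcal W$, put $\varepsilon=\underline F(W)/F^*-1$. Then $\varepsilon\ge0$ and $\|W-W^*\|_{\max}\le C_0\kappa^\alpha L\varepsilon$.*

*Proof.* Let $v$ be as in (2), and note that $\varepsilon=(1-\theta)f_1+\theta f_2-1$.

*Step 1: bounding $f_1$ and $f_2$ separately.* Choose $j$ with the smallest $v_j$. By (2), $\sum_i|b_{ji}|\le r$, so (3) gives $Z_{jj}\ge1-rm_j$. Therefore

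$$f_1\ge1+(\eta-r)m_j\ge1,\qquad f_2\ge1-rm_j,\qquad\varepsilon\ge(r_\gamma-r)m_j\ge0.$$

From $f_1\ge1$ we get $f_2\le1+\varepsilon/\theta$. From the other two bounds,

$$(1-\theta)(f_1-1)\le\varepsilon+\theta rm_j\le\frac{(1-\theta)(\eta-r)}{r_\gamma-r}\,\varepsilon.$$

Thus $c=\max\{f_1,f_2\}$ satisfies $1\le c\le1+\varepsilon'$, where $\varepsilon'=\varepsilon/\min\{\theta,r_\gamma-r\}$.

*Step 2: bounding the off-diagonal entries.* Put $\delta_j=c-Z_{jj}$ for every $j$. Since $f_1\le c$, we have $\delta_j\ge\eta m_j\ge0$. Since $f_2\le c$, the quadratic form of $cI-Z$ is nonnegative on each coordinate plane. For $i\ne j$, these facts give

$$\eta|Z_{ij}|\le\delta_j,\qquad\eta|Z_{ji}|\le\delta_i,\qquad|Z_{ij}+Z_{ji}|\le2\sqrt{\delta_i\delta_j}.$$

It follows that $\eta|Z_{ij}|\le3\sqrt{\delta_i\delta_j}$. Indeed, use the first inequality if $\delta_j\le\delta_i$, and the other two otherwise. The geometric mean of this bound and $\eta|Z_{ij}|\le\delta_j$, with weights $2/\alpha$ and $1-2/\alpha$, is

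$$\eta|Z_{ij}|\le9^{1/\alpha}\,\delta_j^{1-1/\alpha}\delta_i^{1/\alpha}. \tag{11}$$

By the choice of $\alpha$, we have $9^{1/\alpha}\le\sqrt{\eta/r}$.

*Step 3: using stability.* Now choose $j$ to maximize $\delta_j/v_j^\alpha$, so that $\delta_i^{1/\alpha}\le\delta_j^{1/\alpha}v_i/v_j$ for all $i$. By (3), (11) and (2),

$$\delta_j\le\varepsilon'+\sum_i|b_{ji}||Z_{ij}|\le\varepsilon'+\frac{9^{1/\alpha}}\eta\,\delta_j\sum_i|b_{ji}|\frac{v_i}{v_j}\le\varepsilon'+\sqrt{r/\eta}\;\delta_j.$$

Hence every $i$ satisfies $\delta_i\le\kappa^\alpha\varepsilon'/(1-\sqrt{r/\eta})$.

*Step 4: returning to the weights.* We have $m_i\le\delta_i/\eta$ and $|Z_{ii}-1|=|(c-1)-\delta_i|\le\max\{\varepsilon',\delta_i\}$. So all entries of $Z_0-I,Z_1,\dots,Z_k$ are at most $C_0\kappa^\alpha\varepsilon$ in absolute value. By Lemma 2.1,

$$M(z)-M^*(z)=M^*(z)\big(Z(z)-I\big).$$

The absolute entries in any row of $M^*$, summed over all lags, total at most $L$. Comparing the coefficients of $z^0,\dots,z^k$ proves the claim. ∎

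*Proof of Theorem 3.1.* Lemmas A.1 and A.2 give (6). If $\rho(|B_0^*|)<r_\gamma$, then (2) holds for any $r$ strictly between the two, and (6) gives uniqueness. ∎

### A.2 DAGS AND CONTRACTIVE CYCLES

*Proof of Theorem 3.2.* Let $e=1$ in cases (a) and (b), and $e=\infty$ in case (c). Put $\zeta=0$, $\zeta=(1-p)^D$ and $\zeta=1$ in the three cases, respectively. Let $\mathrm{ch}(j)$ be the children of $j$ in $B_0^*$, and let $n_j=\sum_{i\in\mathrm{ch}(j)}|Z_{ij}|$. We claim that

$$\|y_{t,j}\|_e\ge\mu_e(Z_{jj}+\zeta n_j). \tag{12}$$

In case (a), correlate $y_{t,j}$ with $\operatorname{sgn}(s_{t,j})$. In case (b), correlate it with

$$\operatorname{sgn}(s_{t,j})+\sum_{i\in\mathrm{ch}(j)}\operatorname{sgn}(Z_{ij}s_{t,i})\,\mathbf 1\big\{s_{t,l}=0\text{ for all }l\in(\mathrm{ch}(j)\cup\{j\})\setminus\{i\}\big\}.$$

At most one term is nonzero, so this variable is bounded by one. Its product with $s_{t,j}$ has mean $\mu_1$. Its product with the shock of a child $i$ has mean $\operatorname{sgn}(Z_{ij})(1-p)^{|\mathrm{ch}(j)|}\mu_1$. In case (c), independence and symmetry give $\|y_{t,j}\|_\infty=\mu_\infty\sum_{h,i}|(Z_h)_{ij}|$. This proves (12).

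Write $\nu=\nu(B_0^*)$ and $\theta_e=\gamma\mu_2/(\mu_e+\gamma\mu_2)$. The hypotheses say that $\nu=0$ or $\nu<(1-\theta_e)\zeta$. Suppose that $W$ scores at most as much as $W^*$. With

$$a_1=\max_j\|y_{t,j}\|_e/\mu_e,\qquad a_2=\max_{u\in\mathcal U}\|y_tu\|_2/\mu_2,$$

this reads $(1-\theta_e)a_1+\theta_ea_2\le1$.

Call a node $i$ *resolved* if $y_{t,i}=s_{t,i}$ and $Z_{il}=0$ for all $l\ne i$. Suppose that the set $R$ of unresolved nodes is nonempty. Some $j\in R$ has $|b_{ji}|\le\nu$ for all $i\in R$, since otherwise following larger edges within $R$ would produce a cycle with geometric mean above $\nu$. Resolved nodes contribute nothing to (3), so $|Z_{jj}-1|\le\nu n_j$. By (12) and $a_2\ge Z_{jj}$,

$$1\ge Z_{jj}+(1-\theta_e)\zeta n_j\ge1+\big((1-\theta_e)\zeta-\nu\big)n_j.$$

Thus $\nu=0$ or $n_j=0$, and in both cases $Z_{jj}=1$. Then $a_1,a_2\ge1$, which forces $a_1=a_2=1$.

Now $\sum_{h,i}(Z_h)_{ij}^2=\|y_{t,j}\|_2^2/\mu_2^2\le1$, so $y_{t,j}=s_{t,j}$. For $l\ne j$, the covariance matrix of $(y_{t,j},y_{t,l})$ has largest eigenvalue at most $\mu_2^2$, which is its first diagonal entry. Its off-diagonal entry $\mu_2^2Z_{jl}$ must therefore vanish. So $j$ is resolved, a contradiction. Hence $y_t=s_t$ and $W=W^*$. ∎

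### A.3 LAPLACE SHOCKS

Here and in Appendix A.4, let $\Delta=I-Z$. Equation (3) becomes

$$\Delta_{jj}=\sum_{i\ne j}b_{ji}\Delta_{ij}. \tag{13}$$

*Proof of Theorem 3.3.* Let $q=2m$ and let $\beta$ be the Laplace scale. Since $\mathbb Es_{t,1}^{2l}=(2l)!\,\beta^{2l}$,

$$\mathbb E(u_1s_{t,1}+u_2s_{t,2})^q=q!\,\beta^q\sum_{l=0}^mu_1^{2(m-l)}u_2^{2l}.$$

The gradient at $(1,\pm\tau)$ is $c\,(1,\pm g)$ with $c>0$ and $g=\bar l/(\tau(m-\bar l))$. Here $\bar l$ is the mean of $l\in\{0,\dots,m\}$ under weights proportional to $\tau^{2l}$. The weights decrease, so $\bar l\le m/2$. Comparison with the untruncated geometric law gives $\bar l\le\tau^2/(1-\tau^2)$. Therefore

$$0<g\le\frac{2\tau}{m(1-\tau^2)}\le\frac2{q(1-\tau)}.$$

For $u=e_i\pm\tau e_j$, the tangent inequality for $x^q$ gives

$$\mathbb E(y_tu)^q\ge\mathbb E(s_tu)^q-c\,Q^\pm_{ij},\qquad Q_{ij}^\pm=\Delta_{ii}\pm\tau\Delta_{ij}\pm g\Delta_{ji}+g\tau\Delta_{jj}. \tag{14}$$

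By strict convexity, equality holds only if $y_tu=s_tu$ almost surely.

(a) Suppose $G_{\tau,q}(W)\le G_{\tau,q}(W^*)$. All terms of (7) tie at $W^*$, so every $Q_{ij}^\pm$ is nonnegative. With $\bar\Delta=\|\Delta\|_{\max}$ and $\delta_i=\Delta_{ii}+2g\bar\Delta$, this gives $\tau|\Delta_{ij}|\le\delta_i$ for $i\neq j$. By (13),

$$0\le\delta_j\le2g\bar\Delta+\frac1\tau\sum_i|b_{ji}|\delta_i.$$

Apply this at a node maximizing $\delta_j/v_j$ and use (2). We obtain $\delta_i\le2g\bar\Delta\,\kappa\tau/(\tau-r)$ for all $i$. Since $|\Delta_{ij}|\le\delta_i/\tau$ and $|\Delta_{ii}|\le\max\{\delta_i,2g\bar\Delta\}$,

$$\bar\Delta\le\frac{2g\kappa}{\tau-r}\,\bar\Delta.$$

The assumption on $q$ makes the factor smaller than one, so $\Delta=0$. Then (14) holds with equality for all $i,j$ and both signs. Hence $y_t=s_t$ and $W=W^*$.

(b) Let $\rho=\rho(|B_0^*|)>\tau$. By the Perron–Frobenius theorem, $|B_0^*|w=\rho w$ for some nonzero $w\ge0$. Define

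$$\Delta_{ii}=w_i,\qquad\Delta_{ij}=\operatorname{sgn}(b_{ji})\,w_i/\rho\quad(i\ne j).$$

This matrix satisfies (13). So $M(z)=M^*(z)(I-\epsilon\Delta)$ defines a candidate $W_\epsilon\in\mathcal W$, different from $W^*$ for $\epsilon>0$, with residual $y_t=s_t(I-\epsilon\Delta)$. If $w_j=0$, then $b_{ji}w_i=0$ for all $i$, so row $j$ and column $j$ of $\Delta$ vanish.

For $u=e_i\pm\tau e_j$, the derivative of $\mathbb E(y_tu)^q$ at $\epsilon=0$ is $-cQ_{ij}^\pm$. There are three cases.

- If $w_i>0$, then $Q_{ij}^\pm\ge w_i(1-\tau/\rho)-2g\|\Delta\|_{\max}$, which is positive for large $q$.
- If $w_i=0<w_j$, then $Q_{ij}^\pm=g\tau w_j>0$.
- If $w_i=w_j=0$, then the term does not depend on $\epsilon$.

So for all large $q$, a small $\epsilon>0$ gives $G_{\tau,q}(W_\epsilon)\le G_{\tau,q}(W^*)$.

For the final assertion, apply (a) with $\rho(|B_0^*|)<r<\tau<1$ if $B_0^*$ is absolutely stable. Otherwise, (b) applies to every $\tau<1$. ∎

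### A.4 GENERAL NON-GAUSSIAN SHOCKS

*Proof of Theorem 3.4.* Let $s,s'$ be independent shocks with characteristic function $\varphi$. Suppose that $\mathbb E[s\phi'(s)]=\mathbb E\phi''(s)$ held for $\phi(x)=\cos\omega x$ and $\phi(x)=\sin\omega x$, for all $\omega$. Then $\varphi'(\omega)=-\omega\varphi(\omega)$, and $s$ would be Gaussian. So one of these functions violates the identity. Adding $\omega^2x^2/2$, which satisfies it, gives a convex $\phi$ with bounded continuous $\phi''$ that still violates it.

For $\tau\ne0$, put

$$A_1(\tau)=\mathbb E[s\,\phi'(s+\tau s')],\qquad A_2(\tau)=\tau^{-1}\mathbb E[s'\phi'(s+\tau s')].$$

Since $\mathbb E[s'\phi'(s)]=0$, dominated convergence gives $A_1\to\mathbb E[s\phi'(s)]$ and $A_2\to\mathbb E\phi''(s)$ as $\tau\to0$. These limits differ. So there are $\tau_0\in(0,1]$ and $c_1,c_2>0$ such that, for $0<|\tau|\le\tau_0$, the difference $A_1-A_2$ has constant sign, $|A_1-A_2|\ge c_1$, and $|A_1|,|A_2|\le c_2$.

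Suppose $H_\phi(W)\le H_\phi(W^*)=0$, and put $\delta_i=\Delta_{ii}$. The tangent inequality for $x^2$ gives $u^\top\Delta u\ge0$ for $u=e_i+\tau e_j$ and $|\tau|\le1$. Using both orders of $i$ and $j$, we obtain

$$\delta_i\ge0,\qquad|\Delta_{ij}+\Delta_{ji}|\le2\sqrt{\delta_i\delta_j}. \tag{15}$$

The tangent inequality for $\phi$ gives $A_1(\delta_i+\tau\Delta_{ij})+\tau A_2(\Delta_{ji}+\tau\delta_j)\ge0$. Equivalently,

$$-\tau(A_1-A_2)\Delta_{ij}\le A_1\delta_i+\tau A_2(\Delta_{ij}+\Delta_{ji})+\tau^2A_2\delta_j.$$

Choosing the sign of $\tau$ to make the left side nonnegative yields

$$c_1|\Delta_{ij}|\le c_2\Big(\frac{\delta_i}{|\tau|}+2\sqrt{\delta_i\delta_j}+|\tau|\delta_j\Big),\qquad0<|\tau|\le\tau_0.$$

Order the pair so that $\delta_i\le\delta_j$. Take $|\tau|=\tau_0\sqrt{\delta_i/\delta_j}$ if $\delta_i>0$, and let $\tau\to0$ otherwise. Together with (15), this shows that

$$|\Delta_{ij}|,\ |\Delta_{ji}|\le c_3\sqrt{\delta_i\delta_j},\qquad c_3=2+\frac{4c_2}{c_1\tau_0}.$$

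By (13), the nonnegative vector $\sqrt\delta$ satisfies $\sqrt\delta\le c_3|B_0^*|\sqrt\delta$. If $\rho(|B_0^*|)<r_0:=1/c_3$, iterating this inequality gives $\delta=0$, and so $Z=I$. Finally, the term $\chi=x^2$, $\tau=0$ of (8) gives $\mathbb Ey_{t,i}^2\le1$. This forces $Z_h=0$ for all $h\ge1$, so $W=W^*$. ∎

### A.5 CONSISTENCY AND FINITE SAMPLES

*Proof of Corollary 3.5.* Each sample score is built from empirical norms, or empirical means of convex functions, of $(x_t,\dots,x_{t-k})w$. These are convex in the vector $w$. The process is a shift-equivariant function of an i.i.d. sequence and hence ergodic, so almost surely they converge to their population versions at every rational $w$.

Finite convex functions that converge on a dense set converge uniformly on compact sets [Rockafellar, 1970, Theorem 10.8]. The sample score therefore converges uniformly on compact subsets of $\mathcal W$. On any sphere around $W^*$, the population score exceeds its value at $W^*$ by a positive margin. Eventually the sample score does too, and convexity then places all its minimizers inside the sphere. ∎

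*Proof of Theorem 3.6.* Put $\epsilon=\lambda/3$. Let $\mathcal E$ be the event that the time average of each of the following variables is within $\epsilon$ of its mean:

- $\psi_t\,x_{t-\ell,n}$, where $0\le\ell\le k$, $1\le n\le d$, and $\psi_t$ is either a variable (10) with $h\le k$ or a shock $s_{t,j}$;
- $|s_{t,j}|$ and $s_{t,i}s_{t,j}$, for all $i,j$.

There are at most $n_0=5d^3(k+1)^2$ such averages.

*Probability of $\mathcal E$.* Fix $\psi_t$ and a pair $(h',i')$. The centered variable $\psi_ts_{t-h',i'}-\mathbb E[\psi_ts_{t-h',i'}]$ has sub-exponential norm $O(K^2)$. It depends on at most three shocks, at fixed offsets from $t$, so it shares a shock with its copies at no more than six other times. Greedy coloring splits $\{1,\dots,T\}$ into seven classes, within each of which the copies are independent.

Bernstein's inequality [Vershynin, 2018, Theorem 2.8.1] implies that a sum of at most $T$ independent centered variables of sub-exponential norm at most $K'$ has $L^q$ norm $O(K'(\sqrt{Tq}+q))$. The centered time average therefore has $L^q$ norm $O(K^2\sqrt{q/T})$ for $2\le q\le T$, uniformly in $(h',i')$.

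Expand $x_{t-\ell,n}$ in the shocks and apply Minkowski's inequality. This gives the bound $O(K^2\Gamma\sqrt{q/T})$ for the first family of averages. The second family consists of averages of independent variables and obeys the same bound. Take $q=\log(n_0/\xi)$. For $C$ large enough, the assumption on $\lambda$ ensures that $q\le T$ and that each $L^q$ norm is at most $\epsilon/\exp(1)$. Markov's inequality and a union bound give $\mathbb P(\mathcal E)\ge1-\xi$.

*Error on $\mathcal E$.* Let

$$N(W)=1+\max_j\sum_{\ell,i}|(B_\ell)_{ij}|=\max_j\sum_{\ell,i}|(M_\ell)_{ij}|.$$

Up to a constant, the objective in (9) is $\widehat F+\lambda N$, and $N(W^*)\le L$. On $\mathcal E$, simultaneously for all $W\in\mathcal W$,

$$\frac1T\sum_t|y_{t,j}|\ge\frac1T\sum_t\psi_ty_{t,j}\ge\mu_1\big(Z_{jj}\pm\eta(Z_h)_{ij}\big)-\epsilon N(W).$$

Every $u\in\mathcal U$ has $(\sum_i|u_i|)^2\le2$. Hence $\frac1T\sum_t(s_tu)^2\le1+2\epsilon\le(1+\epsilon)^2$, and the Cauchy–Schwarz inequality gives

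$$(1+\epsilon)\Big(\frac1T\sum_t(y_tu)^2\Big)^{1/2}\ge\frac1T\sum_t(s_tu)(y_tu)\ge u^\top Zu-2\epsilon N(W).$$

Since $\gamma\le1$, we conclude that

$$\underline F(W)\le(1+\epsilon)\big(\widehat F(W)+\lambda N(W)\big),\qquad\widehat F(W^*)\le F^*+2\epsilon.$$

Using the near-optimality of $\widehat W$ together with $F^*\le2$, $\epsilon\le1$ and $L\ge1$,

$$\underline F(\widehat W)\le(1+\epsilon)(F^*+2\epsilon+\lambda L+\lambda)\le F^*+6\lambda L.$$

Lemma A.2, with $\varepsilon\le6\lambda L/F^*$ and $F^*=\mu_1+\gamma$, gives the stated bound. ∎
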